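# SHARP DIMENSION THRESHOLDS FOR THE ALMOST EVERYWHERE LINEARIZATION OF GENERALIZED CLARKE EPIDERIVATIVES IN MULTI-OBJECTIVE CONVEX DISCRETE OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Toan expressed the generalized Clarke epiderivative of the extremum multifunction of a convex discrete optimal control problem through the linearized problem, under a kernel condition that forces the feasible set to be a single point. We ask whether, without this condition, the formula holds at almost every point of almost every Pareto front. Assume a Slater-type condition, the domination property and differentiable convex costs. For polyhedral endpoint sets, the answer is affirmative for all problems with closed convex control sets in $\mathbb R^{n_0},\dots,\mathbb R^{n_{N-1}}$ if and only if $\sum_k\max\{n_k-3,0\}\le2$. Thus three-dimensional controls allow every horizon, while four-dimensional controls allow two steps but not three. For arbitrary closed convex constraint sets, the formula also holds almost everywhere if there are $s$ objectives and at most $s+3$ degrees of freedom. With $s+4$ degrees of freedom it can fail on the whole Pareto front at almost every feasible parameter.

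*2020 Mathematics Subject Classification.* Primary: 49K40, 49J53; Secondary: 90C29, 93C55, 52A20.

*Key words and phrases.* Multi-objective discrete optimal control, extremum multifunction, generalized Clarke epiderivative, linearized problem, Sard-type theorem.

## 1. Introduction

A basic task of multi-objective sensitivity analysis is to describe how the Pareto front moves with a parameter. Tanino [16] and Shi [15] used contingent derivatives for this purpose, and Bednarczuk and Song [4] used epiderivatives. The generalized Clarke epiderivative is due to Chen [7]. Chuong and Yao [8] computed it for parametric vector optimization problems.

Toan [17] treated convex discrete optimal control problems with linear state equations. The main formula of [17] identifies the epiderivative of the extremum multifunction with the Pareto front of the linearized problem. It says that every first-order movement of the front comes from a first-order correction of the trajectory and the control. One of its hypotheses is a kernel condition, (A2) in [17]. This condition forces the nominal problem to have only one feasible point. Together with the interiority hypothesis (A1) of [17], it confines the parameter to a null set (Proposition 3.1).

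Weaker pointwise conditions are known. Bao and Cao [3, Proposition 3.6] differentiate the feasible image map assuming that every nonzero linearized feasible direction increases some objective. This still excludes, for example, unconstrained scalar linear-quadratic problems. The underlying obstacle is that a linear image of a closed convex cone need not be closed; see Pataki [11].

Such degeneracy is known to be exceptional when the conic data [12], the linear part of the cost [10] or the linear map [6] is chosen generically. Strong generic results are also available for semialgebraic problems [5, 9]. In the model of [17], however, the costs and the dynamics are fixed, the constraint sets are arbitrary closed convex sets, and only the disturbance varies. This suggests a question that, to our knowledge, has not been studied:

*If the kernel condition is dropped, does the formula remain true at almost every point of almost every Pareto front?*

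In this paper we show that the answer depends on dimensions. We assume a Slater-type condition, the domination property and differentiable convex costs. Theorems 3.4 and 4.1 give an affirmative answer in two cases:

- the dimensions $n$ of the nonpolyhedral constraint sets satisfy $\sum\max\{n-3,0\}\le2$;
- there are $s$ objectives and at most $s+3$ degrees of freedom.

Neither bound can be raised. Moreover, for polyhedral endpoint sets, Theorem 4.2 determines exactly the lists of control dimensions for which the answer is always affirmative. The dimensions of the states and of the disturbances play no role in this classification.

The positive result rests on a Sard-type lemma. Its proof uses the description of singular points of convex sets by differences of convex functions, due to Zajíček [19] (see also Alberti [1]). The lemma is related to the Morse–Sard theorem for such functions on the plane, due to Landis and to Pavlica and Zajíček [13]. The counterexamples adapt the idea behind Whitney's example [18] to convex bodies.

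Section 2 contains the problem and the preliminaries. Section 3 treats a general convex program, and Section 4 returns to optimal control.

## 2. Problem formulation and auxiliary results

All spaces are finite-dimensional and Euclidean, and the parameter space is nonzero. For $A\subset\mathbb R^s$, $\operatorname{Min}A$ is the set of $y\in A$ with $(y-\mathbb R^s_+)\cap A=\{y\}$.

### 2.1. Control problem

Given $w=(w_0,\dots,w_{N-1})\in W=W_0\times\dots\times W_{N-1}$, we seek states $x_k\in X_k$ and controls $u_k\in U_k$ that solve

$$\operatorname{Min}\,(f^1,\dots,f^s),\qquad f^i=\sum_{k=0}^{N-1}h_k^i(x_k,u_k,w_k)+h^i_N(x_N),\tag{1}$$

subject to

$$x_{k+1}=A_kx_k+B_ku_k+T_kw_k,\qquad k=0,\dots,N-1,\tag{2}$$

$$x_0\in C_0,\qquad x_N\in C_N,\qquad u_k\in\Omega_k,\quad k=0,\dots,N-1.\tag{3}$$

The maps $A_k,B_k,T_k$ are linear. The functions $h^i_k$ are real-valued and convex. The sets $C_0,C_N,\Omega_k$ are nonempty, closed and convex.

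### 2.2. Reduction to a parametric mathematical programming problem

Put $z=(x,u)$, $Mz=(x_{k+1}-A_kx_k-B_ku_k)_k$ and $Tw=(T_kw_k)_k$. Then (1)–(3) is a special case of

$$\operatorname{Min}f(w,z)\quad\text{subject to}\quad Mz=Tw,\quad z\in K=K_1\times\dots\times K_J\subset Z.\tag{4}$$

Here $M,T$ are linear, $f:W\times Z\to\mathbb R^s$ has convex components, and each $K_j$ is nonempty, closed and convex. For the control problem, the factors are $C_0,X_1,\dots,X_{N-1},C_N,\Omega_0,\dots,\Omega_{N-1}$. Let

$$V=\{(w,z):Mz=Tw\},\qquad \Gamma=V\cap(W\times K),$$

$$F(w)=\{f(w,z):(w,z)\in\Gamma\},\qquad\mathcal F(w)=\operatorname{Min}F(w).$$

The map $\mathcal F$ is the *extremum multifunction*. A feasible $z$ with $f(w,z)\in\mathcal F(w)$ is an *efficient solution*. The *domination property* holds at $w$ if $F(w)\subset\mathcal F(w)+\mathbb R^s_+$.

Our Slater-type condition is the following.

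**(Q)** There is $(w,z)\in\Gamma$ such that $z_j\in\operatorname{ri}K_j$ for every nonpolyhedral factor $K_j$.

The number of *degrees of freedom* is $d=\dim(\ker M\cap\operatorname{par}K)$, where $\operatorname{par}K$ is the subspace parallel to the affine hull of $K$.

### 2.3. Some facts from convex and variational analysis

For a convex set $D$ and $x\in D$, the Clarke tangent cone $T^C(D;x)$ equals $T(D;x)=\operatorname{cl}\operatorname{cone}(D-x)$. Its lineality space $\operatorname{lin}T(D;x)=T(D;x)\cap(-T(D;x))$ is the orthogonal complement of the normal cone.

**Definition 2.1.** The *index* $\iota(D)$ of a closed convex set $D$ is the largest value of $\dim\operatorname{lin}T(D;x)$ over the points $x$ where $T(D;x)$ is not polyhedral. If there is no such point, $\iota(D)=0$.

Closed convex cones of dimension at most two are polyhedral. Hence

$$\iota(D)\le(\dim D-3)_+,\qquad\text{where }t_+=\max\{t,0\}.\tag{5}$$

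Polyhedra, convex bodies with $C^1$ boundary and second-order cones have index zero in every dimension.

Let $\operatorname{epi}\mathcal F=\{(w,y):y\in\mathcal F(w)+\mathbb R^s_+\}$, and define $\operatorname{epi}F$ likewise. The *generalized Clarke epiderivative* at $(\bar w,\bar y)\in\operatorname{gph}\mathcal F$ is

$$D^C\mathcal F(\bar w,\bar y)(w)=\operatorname{Min}\{y:(w,y)\in T^C(\operatorname{epi}\mathcal F;(\bar w,\bar y))\}.$$

For an efficient solution $\bar z$ with $\bar y=f(\bar w,\bar z)$, the formula of [17, Theorem 3.2] reads

$$D^C\mathcal F(\bar w,\bar y)(w)=\operatorname{Min}\{\nabla f(\bar w,\bar z)(w,z):Mz=Tw,\ z\in T(K;\bar z)\}\quad\text{for all }w\in W.\tag{6}$$

**Definition 2.2.** A set $\mathcal N\subset\operatorname{gph}\mathcal F$ is *negligible* if, for Lebesgue almost every $w$, its section over $w$ has zero Hausdorff measure $\mathcal H^{s-1}$. We say that (6) holds *almost everywhere* if there is a negligible set $\mathcal N$ such that (6) holds whenever

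- $(\bar w,\bar y)\in\operatorname{gph}\mathcal F\setminus\mathcal N$ and the domination property holds near $\bar w$;
- $\bar z$ is any feasible point with $f(\bar w,\bar z)=\bar y$, and $f$ is differentiable at $(\bar w,\bar z)$.

For $s=1$, negligible means that almost every section is empty. For $s>1$, the notion gives no information about fronts of dimension less than $s-1$.

We need one extension theorem.

**Theorem 2.3** ([2, Theorem 2.4]). *Let $D\subset\mathbb R^m$, $\theta:D\to\mathbb R$ and $G:D\to\mathbb R^m$. Suppose that, for some $c>0$,*

$$\theta(x')-\theta(x)-\langle G(x),x'-x\rangle\ge c\,|G(x')-G(x)|^2\quad\text{for all }x,x'\in D.\tag{7}$$

*Then there is a convex function $\Theta:\mathbb R^m\to\mathbb R$ with Lipschitz gradient such that $\Theta=\theta$ and $\nabla\Theta=G$ on $D$.*

## 3. Epiderivatives almost everywhere in a multi-objective parametric mathematical programming problem

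The interiority hypothesis of [17] is $V\cap(W\times\operatorname{int}T(K;\bar z))\ne\emptyset$. Since $\operatorname{int}T(K;\bar z)=\bigcup_{\lambda>0}\lambda(\operatorname{int}K-\bar z)$, it is equivalent to $V\cap(W\times\operatorname{int}K)\neq\emptyset$, and it implies (Q). We first examine the kernel condition.

**Proposition 3.1.** *Let $(\bar w,\bar z)\in\Gamma$ and $\ker M\cap T(K;\bar z)=\{0\}$. Then $\bar z$ is the only feasible point at $\bar w$. If also $\ker M\neq\{0\}$ and $V\cap(W\times\operatorname{int}K)\ne\emptyset$, then $\bar w$ lies on the boundary of the convex set $\operatorname{dom}F$.*

*Proof.* If $z$ is feasible at $\bar w$, then $z-\bar z\in\ker M\cap T(K;\bar z)$. This proves the first claim.

Under the additional assumptions, $\operatorname{ri}\Gamma=V\cap(W\times\operatorname{int}K)$, and this set projects onto $\operatorname{ri}\operatorname{dom}F$ [14, Theorems 6.5 and 6.6]. So an interior parameter has a feasible point in $\operatorname{int}K$. Adding small elements of $\ker M$ gives further feasible points. $\square$

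For $\zeta=(w,z)\in\Gamma$, put

$$\Phi(\zeta)=(w,f(\zeta)),\qquad P=\{0\}\times\mathbb R^s_+,\qquad E=\operatorname{epi}F=\Phi(\Gamma)+P.$$

The set $E$ is convex. If $f$ is differentiable at $\zeta$, put also

$$\Lambda(\zeta)=V\cap(W\times T(K;z)),\qquad S(\zeta)=\nabla\Phi(\zeta)\Lambda(\zeta)+P.$$

The next lemma is standard convex analysis.

**Lemma 3.2.** *Assume (Q), and let $f$ be differentiable at $\zeta=(\bar w,\bar z)\in\Gamma$. Then $\Lambda(\zeta)=T(\Gamma;\zeta)$ and $\operatorname{cl}S(\zeta)=T(E;\Phi(\zeta))$. If $\bar z$ is efficient, $S(\zeta)$ is closed and the domination property holds near $\bar w$, then (6) holds.*

*Proof.* The first equality follows by polarity from the rule for normal cones to an intersection [14, Corollary 23.8.1]. By convexity,

$$\Phi(\zeta')-\Phi(\zeta)\in\nabla\Phi(\zeta)(\zeta'-\zeta)+P\quad\text{for all }\zeta'\in\Gamma.\tag{8}$$

Hence $T(E;\Phi(\zeta))\subset\operatorname{cl}S(\zeta)$. Conversely, the closed convex cone $T(E;\Phi(\zeta))$ contains $P$. It also contains each $\nabla\Phi(\zeta)(\zeta'-\zeta)$, as a limit of difference quotients. This gives the reverse inclusion.

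Under domination, $\operatorname{epi}\mathcal F$ and $E$ coincide near $\Phi(\zeta)$. The last claim follows because $\operatorname{Min}(A+\mathbb R^s_+)=\operatorname{Min}A$ for every $A$. $\square$

We now prove the Sard-type lemma. It requires no measurability or continuity of $u$.

**Lemma 3.3.** *Let $D\subset\mathbb R^n$ be closed and convex, and let $B\subset\mathbb R$. For $t\in B$, let $u(t)\in D$ have first coordinate $t$, and put $L(t)=\operatorname{lin}T(D;u(t))$. Suppose that, for every $t\in B$, we have $\dim L(t)\le2$ and*

$$\frac{\operatorname{dist}(u(t')-u(t),L(t))}{t'-t}\longrightarrow\infty\quad\text{as }t'\downarrow t,\ t'\in B.\tag{9}$$

*(This condition is void if $t$ is isolated from the right.) Then $B$ has Lebesgue measure zero.*

*Proof.* **Step 1: a convex control function.** Let $t\in B$ and $m=\dim L(t)$. Split the coordinates as $(\xi,\eta)\in\mathbb R^m\times\mathbb R^{n-m}$ so that $L(t)^\perp$ projects bijectively onto the $\eta$-space. The normal cone at $u(t)$ spans $L(t)^\perp$, so its projection has interior points. Hence there are normal vectors

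$$\nu_i(t)=(g_i(t),-a_i),\qquad i=1,\dots,n-m,$$

where the $a_i$ form a rational basis of $\mathbb R^{n-m}$. The $\nu_i(t)$ form a basis of $L(t)^\perp$.

The hypotheses pass to subsets of $B$. After a countable decomposition, we may therefore assume that $m$, the splitting and the $a_i$ do not depend on $t$, and that $u$ and the $g_i$ are bounded. Write $u(t)=(\xi(t),\eta(t))$ and define

$$\varphi_i(\xi)=\sup_{t\in B}\big[\langle a_i,\eta(t)\rangle+\langle g_i(t),\xi-\xi(t)\rangle\big].$$

These functions are convex and Lipschitz on $\mathbb R^m$. The inequalities $\langle\nu_i(t),u(t')-u(t)\rangle\le0$ show that

$$\varphi_i(\xi(t))=\langle a_i,\eta(t)\rangle,\qquad g_i(t)\in\partial\varphi_i(\xi(t)).$$

Put $\varphi=\sum\varphi_i$, $g=\sum g_i$ and

$$\delta(t',t)=\varphi(\xi(t'))-\varphi(\xi(t))-\langle g(t),\xi(t')-\xi(t)\rangle=\sum_i|\langle\nu_i(t),u(t')-u(t)\rangle|.$$

There is a constant $c$ such that, for $t,t'\in B$,

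$$|t'-t|\le c\,|\xi(t')-\xi(t)|,\qquad\operatorname{dist}(u(t')-u(t),L(t))\le c\,\delta(t',t).\tag{10}$$

The first estimate holds because $\eta(t)$ is a Lipschitz function of $\xi(t)$. For the second, subtract from $u(t')-u(t)$ the vector $(0,\eta)$ that has the same scalar products with all $\nu_i(t)$. The difference lies in $L(t)$, and $|\eta|\le c\,\delta(t',t)$.

If $m=0$, then (10) shows that $B$ has at most one point. So let $m\in\{1,2\}$.

**Step 2: a grid estimate.** For $0<r\le1$, cover a fixed cube containing $\xi(B)$ by a rectangular array of $O(r^{-m})$ grid cubes $Q$ of side $r$. If $Q$ has centre $o$, put

$$\sigma(Q)=\sum_{l=1}^m\big[\varphi(o+3re_l)+\varphi(o-3re_l)-2\varphi(o)\big].$$

Along a row parallel to $e_l$, the $l$-th terms telescope, and their sum is at most $18r\operatorname{Lip}\varphi$. There are $O(r^{1-m})$ such rows. Since $m\le2$,

$$\sum_Q\sigma(Q)\le c'r^{2-m}\le c',\tag{11}$$

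with $c'$ independent of $r$.

Subtract from $\varphi$ a supporting affine function at $o$, and call the result $\psi$. Then $\psi\ge0$, and $\psi\le\sigma(Q)$ on $\operatorname{conv}\{o\pm3re_l\}$. If $\xi=\xi(t)$ and $\xi'=\xi(t')$ lie in $Q$, this convex hull contains $\xi'$ and $2\xi-\xi'$. The subgradient inequality at $\xi$ gives

$$\delta(t',t)\le\psi(\xi')+\psi(2\xi-\xi')-2\psi(\xi)\le2\sigma(Q).$$

**Step 3: covering.** Fix $\varepsilon>0$. For $h\in\mathbb N$, let $B_h$ consist of the $t\in B$ such that

$$t'-t\le\varepsilon\,\delta(t',t)\quad\text{for all }t'\in B\cap(t,t+1/h].$$

By (9) and (10), the sets $B_h$ increase to $B$. For $r$ small, (10) shows that $\{t\in B_h:\xi(t)\in Q\}$ has diameter at most $1/h$. By Step 2, its diameter is then at most $2\varepsilon\sigma(Q)$.

By (11), the outer measure of $B_h$ is at most $2\varepsilon c'$. Let $h\to\infty$ and then $\varepsilon\to0$. $\square$

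The following theorem is the main result of this section.

**Theorem 3.4.** *Assume (Q) and one of the conditions*

$$\text{(a)}\ \ \sum_{j=1}^J\iota(K_j)\le2,\qquad\qquad\text{(b)}\ \ d\le s+3.$$

*Let $\mathcal N$ be the set of points $\Phi(\zeta)\in\operatorname{gph}\mathcal F$ such that $\zeta\in\Gamma$, $f$ is differentiable at $\zeta$, and $S(\zeta)$ is not closed. Then $\mathcal N$ is negligible. Consequently, (6) holds almost everywhere.*

*Proof.* The last assertion follows from Lemma 3.2. We prove the first in five steps.

**Step 1: regular points.** Put $e=(0,(1,\dots,1))$ and $Y=W\times(\mathbb R^{s-1}\times\{0\})$. Let $\pi$ be the projection of $W\times\mathbb R^s$ onto $Y$ along $e$. Define the convex function

$$v(p)=\inf\{\tau:p+\tau e\in E\},\qquad p\in Y.$$

Every $\hat y\in\operatorname{gph}\mathcal F$ equals $p+v(p)e$ with $p=\pi\hat y$. If $\mathcal F(w)\neq\emptyset$, then $v(w,\cdot)$ is finite and Lipschitz. By Fubini's theorem, it suffices to show that $\pi(\mathcal N)$ is null in $Y$.

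The boundary of $\operatorname{dom}v$ is null, so we may assume that $v$ is finite at an interior point of its domain. Then $v$ is finite on $\operatorname{int}\operatorname{dom}v$ and differentiable almost everywhere there. If $v$ is differentiable at $p=\pi\hat y$, then

$$T(E;\hat y)=\{\nu\ge0\},\qquad\text{where }\nu(q+\tau e)=\tau-\nabla v(p)q\quad(q\in Y).$$

In particular, $\nu\ge0$ on $P$. Call such a point $\hat y\in\operatorname{gph}\mathcal F$ *regular* if $\nu>0$ on $P\setminus\{0\}$.

Let $\Sigma_i$ be the set of such points with $\nu(0,e_i)=0$, where $e_i$ is the $i$-th unit vector of $\mathbb R^s$. It is Borel, because

$$\operatorname{gph}\mathcal F=E\setminus\big(E+(P\setminus\{0\})\big)$$

is a difference of $\sigma$-compact sets. The translates $\Sigma_i+\lambda(0,e_i)$, $\lambda>0$, are pairwise disjoint by efficiency. They lie in the boundary of $E$, which has $\sigma$-finite $\mathcal H^{\dim Y}$-measure. Hence $\mathcal H^{\dim Y}(\Sigma_i)=0$, and $\pi(\Sigma_i)$ is null. So we need only consider regular points.

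**Step 2: missing directions.** Let $\Phi(\zeta)$ be regular and let $f$ be differentiable at $\zeta$. Put $p=\pi\Phi(\zeta)$ and $A=\nabla\Phi(\zeta)\Lambda(\zeta)$.

By Lemma 3.2, the convex cone $S(\zeta)=A+P$ is dense in $\{\nu\ge0\}$, so it contains $\{\nu>0\}$. Since $\nu\ge0$ on $A$ and $\nu>0$ on $P\setminus\{0\}$, we have

$$S(\zeta)\cap\ker\nu\subset A,\qquad\ker\nu\subset\operatorname{cl}A.\tag{12}$$

Let $q$ range over a fixed basis of $Y$ and its negatives. The vectors $\hat q=q+(\nabla v(p)q)e$ generate $\ker\nu$ as a convex cone. Thus, if $S(\zeta)$ is not closed, then $\hat q\notin A$ for some $q$. Fix $q$, and let $B_q$ be the set of points $p$ arising from some $\zeta$ with $\hat q\notin A$. We must show that $B_q$ is null.

The set $B_q$ is measurable. Indeed, the points $\zeta$ considered in this step form a Borel set, on which $\nabla\Phi(\zeta)$ and $\hat q$ are Borel functions. The function

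$$\varrho(\zeta,h)=\operatorname{dist}(h,\Lambda(\zeta))=\inf_{\lambda>0}\operatorname{dist}(h,\lambda(\Gamma-\zeta))$$

is upper semicontinuous in $\zeta$ and continuous in $h$. By compactness, $\hat q\in A$ if and only if, for some integer $r$, the infimum of $\varrho(\zeta,h)+|\nabla\Phi(\zeta)h-\hat q|$ over a countable dense subset of $\{|h|\le r\}$ is zero. So $B_q$ is a continuous image of a Borel set, and hence Lebesgue measurable.

By Fubini's theorem, it suffices to show that $B_q$ meets each line $p(t)=p_0+tq$ in a null set.

**Step 3: elimination of the polyhedral factors.** For each $t$ with $p(t)\in B_q$, choose a corresponding $\zeta(t)=(w(t),z(t))$. Partition these $t$ according to the set

$$I=\{j:T(K_j;z_j(t))\text{ is not polyhedral}\},$$

and let $B$ be one of the finitely many parts. Write $z_I=(z_j)_{j\in I}$ and put

$$D=\operatorname{cl}\{(t,\tau,z_I):(w,z)\in\Gamma,\ p(t)+\tau e\in\Phi(w,z)+P\},$$

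$$u(t)=\big(t,v(p(t)),z_I(t)\big)\in D.$$

The set $D$ is convex. We verify the hypotheses of Lemma 3.3. Fix $t\in B$, write $\zeta=\zeta(t)$ and $p=p(t)$, and let

$$R=\{(\dot t,\dot\tau,\dot z_I):(\dot w,\dot z)\in\Lambda(\zeta),\ \dot tq+\dot\tau e\in\nabla\Phi(\zeta)(\dot w,\dot z)+P\}.$$

If the conditions $\dot z_j\in T(K_j;z_j(t))$, $j\in I$, are omitted, the resulting set is a projection of a polyhedral cone. These conditions involve only retained coordinates, so $R$ is a closed convex cone. By (8), $T(D;u(t))\subset R$. From (12) and $\hat q\notin A$, every element of $R$ satisfies

$$\dot\tau\ge\dot t\,\nabla v(p)q,\quad\text{with strict inequality if }\dot t>0.\tag{13}$$

**Step 4: the lineality space.** Let $L=\operatorname{lin}T(D;u(t))$. Applying (13) to an element of $L$ and to its negative gives $\dot t=\dot\tau=0$. Also $\dot z_j\in\operatorname{lin}T(K_j;z_j(t))$ for $j\in I$. So $\dim L\le\sum_j\iota(K_j)$, which is at most $2$ under (a).

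To treat (b), put $V_0=V\cap(W\times\operatorname{par}K)$ and $N_0=V_0\cap\ker\nabla\Phi(\zeta)$. The cone $A$ is not contained in $\ker\nu$. Otherwise it would be a dense convex subset of $\ker\nu$, hence equal to it, and would contain $\hat q$. By (12), $A$ therefore spans $W\times\mathbb R^s$. Since $\Lambda(\zeta)\subset V_0$ and $\dim V_0\le\dim W+d$, we get $\dim N_0\le d-s$.

Every element of $L$ has the form $(0,0,\dot z_I)$ with $(\dot w,\dot z)\in\Lambda(\zeta)$ and $-\nabla\Phi(\zeta)(\dot w,\dot z)\in P$. By regularity, $\nabla\Phi(\zeta)(\dot w,\dot z)=0$. So $L$ is contained in the image of $\Lambda(\zeta)\cap N_0$ under the map $(\dot w,\dot z)\mapsto(0,0,\dot z_I)$.

Suppose that $\dim L\ge\dim N_0$. Then this map sends $N_0$ bijectively onto $L$, and so $N_0\subset\Lambda(\zeta)$. It follows that $A$ is the image of the closed cone $\Lambda(\zeta)\cap N_0^\perp$ under a linear map that is injective on $V_0\cap N_0^\perp$. Thus $A$ is closed, and (12) gives $\hat q\in A$, a contradiction. Therefore $\dim L\le d-s-1$, which is at most $2$ under (b).

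**Step 5: condition (9).** If (9) fails, there are $t_n\downarrow t$ in $B$ and $l_n\in L$ such that the vectors

$$\frac{u(t_n)-u(t)}{t_n-t}-l_n\in T(D;u(t))\subset R$$

are bounded. The first two coordinates of $l_n$ vanish. So a cluster point has the form $(1,\nabla v(p)q,\dot z_I)$, and it lies in $R$. This contradicts (13).

Lemma 3.3 now shows that $B$ is null, and the proof is complete. $\square$

**Remark 3.5.** An exceptional set is needed even for index zero. Minimize $\beta$ subject to $\alpha=w$ on

$$K=\{(\alpha,\beta,\rho):\alpha^2\le\beta\rho,\ \beta\ge0,\ 0\le\rho\le1\}.$$

The optimal value is $w^2$. At $\bar w=0$, $\bar z=0$ and $w\ne0$, the left side of (6) is $\{0\}$ and the right side is empty.

We next construct convex bodies with a Cantor set of such points. Let $\mathcal D_m$ be the set of sequences $\omega=(\omega_n)_{n\ge1}$ in $\{0,1\}^m$, and put $g(\omega)=\sum_n(2/5)^n\omega_n\in\mathbb R^m$. The symbol $\Delta$ denotes the increment from $\omega$ to $\omega'$.

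**Lemma 3.6.** *Let $a:\mathcal D_m\to\mathbb R$ take infinitely many values. Suppose that $|\Delta a|\le c\,8^{-n}$ whenever $\omega$ and $\omega'$ first differ at place $n$. Let $\Psi:\mathbb R\to\mathbb R$ be strictly convex and $C^1$, and put*

$$\gamma(\omega)=\big(a(\omega),\Psi(a(\omega)),g(\omega),|g(\omega)|^2\big),\qquad\Omega=\operatorname{conv}\gamma(\mathcal D_m)\subset\mathbb R^{m+3}.$$

*Denote the first two coordinates by $\alpha,\beta$. Then:*

(i) *$\Omega$ is compact and has nonempty interior.*

(ii) *$\beta\ge\Psi(\alpha)$ on $\Omega$, with equality only on convex combinations of points $\gamma(\omega)$ with $a(\omega)=\alpha$.*

(iii) *Every vector of $T(\Omega;\gamma(\omega))$ satisfies $\dot\beta\ge\Psi'(a(\omega))\dot\alpha$, with strict inequality if $\dot\alpha\ne0$.*

*Proof.* (i) The map $\gamma$ is continuous on the compact space $\mathcal D_m$, so $\Omega$ is compact. Suppose that $c_1a+c_2\Psi(a)+\langle c_3,g\rangle+c_4|g|^2$ is constant on $\mathcal D_m$. Change one coordinate of $\omega_n$, divide the increment by $(2/5)^n$, and let $n\to\infty$. This gives $c_3+2c_4g(\omega)=0$ for every $\omega$, so $c_3=0$ and $c_4=0$. Strict convexity then gives $c_1=c_2=0$. Thus $\Omega$ lies in no hyperplane.

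(ii) This is Jensen's inequality with its equality case.

(iii) The non-strict inequality follows from (ii). If $\omega,\omega'$ first differ at place $n$, then $|\Delta g|\ge\frac13(2/5)^n$. Hence

$$|\Delta a|\le9c\,(25/32)^n|\Delta g|^2.$$

Fix $\omega$ and $\varepsilon>0$. The inequality $|\Delta a|>\varepsilon|\Delta g|^2$ is possible only for boundedly many $n$, and then $|\Delta a|$ is bounded away from zero. By strict convexity, there is $\kappa>0$ such that, for all $\omega'$,

$$|\Delta a|\le\varepsilon|\Delta g|^2+\kappa\big(\Delta\Psi(a)-\Psi'(a(\omega))\Delta a\big).$$

Now $|\Delta g|^2=\Delta(|g|^2)-2\langle g(\omega),\Delta g\rangle$. Thus the closed convex cone of vectors $(\dot\alpha,\dot\beta,\dot g,\dot\rho)$ with

$$|\dot\alpha|\le\varepsilon\big(\dot\rho-2\langle g(\omega),\dot g\rangle\big)+\kappa\big(\dot\beta-\Psi'(a(\omega))\dot\alpha\big)$$

contains every $\Delta\gamma$. So it contains $T(\Omega;\gamma(\omega))$. If a tangent vector has $\dot\beta=\Psi'(a(\omega))\dot\alpha$, letting $\varepsilon\to0$ gives $\dot\alpha=0$. $\square$

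The following example shows that neither bound in Theorem 3.4 can be raised, even for linear objectives.

**Example 3.7.** In Lemma 3.6, take $m=3$, $\Psi(\alpha)=\alpha^2$ and

$$a(\omega)=\sum_n(\omega_{n,1}+2\omega_{n,2}+4\omega_{n,3})\,8^{-n}.$$

The range of $a$ is $[0,1]$, and $\Omega\subset\mathbb R^6$. Let $K=\Omega\times\mathbb R^{s-1}$, with $b$ denoting the variable in $\mathbb R^{s-1}$. Consider

$$\operatorname{Min}\Big(\beta-\sum_ib_i,\ b_1,\dots,b_{s-1}\Big)\quad\text{subject to}\quad\alpha=w,\ z\in K.$$

Here $d=s+4$ and $\iota(\Omega)\le3$. The interiority hypothesis and the domination property hold. Moreover, $\operatorname{dom}F=[0,1]$ and $\mathcal F(w)=\{y:\sum y_i=w^2\}$ for $w\in[0,1]$.

Let $\bar w\in(0,1)$ be irrational. There is exactly one $\omega$ with $a(\omega)=\bar w$. By Lemma 3.6(ii), every efficient solution has the form $(\gamma(\omega),b)$. The left side of (6) is the hyperplane $\{y:\sum y_i=2\bar ww\}$.

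For $w\ne0$, Lemma 3.6(iii) shows that every value $y$ of the linearized problem has $\sum y_i>2\bar ww$. None of these values is efficient, because the convex cone $S(\zeta)$ contains the interior of its closure. So the right side of (6) is empty. The formula fails at every efficient solution, for every irrational $\bar w\in(0,1)$.

## 4. Epiderivatives almost everywhere in a multi-objective parametric discrete optimal control problem

For (1)–(3) with differentiable costs, formula (6) becomes

$$\begin{aligned}D^C\mathcal F(\bar w,\bar y)(w)=\operatorname{Min}\Big\{&\Big(\sum_{k=0}^{N-1}\nabla h^i_k(\bar x_k,\bar u_k,\bar w_k)(x_k,u_k,w_k)+\nabla h^i_N(\bar x_N)x_N\Big)_{i=1}^s:\\&\text{(2) holds},\ x_0\in T(C_0;\bar x_0),\ x_N\in T(C_N;\bar x_N),\ u_k\in T(\Omega_k;\bar u_k)\Big\}.\end{aligned}\tag{14}$$

This is the formula of [17, Theorem 4.1].

**Theorem 4.1.** *Suppose that the costs in (1) are differentiable and that (Q) holds. Assume that*

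$$\iota(C_0)+\iota(C_N)+\sum_{k=0}^{N-1}\iota(\Omega_k)\le2\qquad\text{or}\qquad\dim C_0+\sum_{k=0}^{N-1}\dim\Omega_k\le s+3.$$

*Then (14) holds almost everywhere in the sense of Definition 2.2.*

*Proof.* The factors $X_k$ have index zero. An element of $\ker M\cap\operatorname{par}K$ is determined by $x_0\in\operatorname{par}C_0$ and the $u_k\in\operatorname{par}\Omega_k$. Hence $d\le\dim C_0+\sum\dim\Omega_k$, and Theorem 3.4 applies. $\square$

Our main result shows that the first condition is exact for every list of control dimensions.

**Theorem 4.2.** *Fix positive integers $N,s,n_0,\dots,n_{N-1}$. Consider the problems (1)–(3) with $U_k=\mathbb R^{n_k}$, polyhedral $C_0$ and $C_N$, and differentiable costs, which satisfy (Q) and have the domination property at every parameter. Formula (14) holds almost everywhere for all these problems if and only if*

$$\sum_{k=0}^{N-1}(n_k-3)_+\le2.\tag{15}$$

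*If (15) fails, there is such a problem with the following properties. The control sets are compact, the costs have Lipschitz gradients, and $V\cap(W\times\operatorname{int}K)\neq\emptyset$. For all $\bar w$ in a set of positive measure, $\mathcal F(\bar w)$ is a hyperplane of $\mathbb R^s$ and (14) fails at every efficient solution.*

*Proof.* Sufficiency follows from (5) and Theorem 4.1.

Suppose that (15) fails. Choose integers $0\le m_k\le(n_k-3)_+$ with $\sum m_k=3$, and put $I=\{k:m_k>0\}$. Partition $\{1,2,3\}$ into sets $J_k$, $k\in I$, of sizes $m_k$. The idea is to distribute the three binary digits of Example 3.7 among the stages in $I$.

**Step 1: a Cantor set of positive measure.** Let $\ell_n=8^{-n}+9^{-n}$. For $\omega\in\mathcal D_3$, define

$$a_k(\omega)=\sum_n\ell_n\sum_{i\in J_k}2^{i-1}\omega_{n,i},\qquad a=\sum_{k\in I}a_k,\qquad\mathcal A=a(\mathcal D_3).$$

We have

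$$7\sum_{j>n}\ell_j=8^{-n}+\tfrac78\,9^{-n}=\ell_n-\tfrac18\,9^{-n}.$$

Hence $\mathcal A$ is the intersection of a decreasing sequence of sets, the $n$-th of which consists of $8^n$ disjoint closed intervals of length $8^{-n}+\frac789^{-n}$. So $\mathcal A$ is compact and nowhere dense, and it has measure $1$. If $\omega,\omega'$ first differ at place $n$, then

$$|\Delta a|\ge\tfrac18\,9^{-n},\qquad|\Delta a_k|\le16\cdot8^{-n}.\tag{16}$$

In particular, $a$ is injective. Each $a_k$ takes values in $\mathcal A$. It is an injective function of the sequence $\omega^k\in\mathcal D_{m_k}$ formed by the coordinates in $J_k$.

Choose a $C^2$ function $\Psi$ with $\Psi''=\operatorname{dist}(\cdot,\mathcal A)$. It is strictly convex because $\mathcal A$ is nowhere dense. Lemma 3.6, applied to $a_k$ and $\Psi$, gives a map $\gamma_k$ and a convex body $\Omega^{(k)}\subset\mathbb R^{m_k+3}$.

**Step 2: the terminal cost.** Since $a_k(\omega)\in\mathcal A$, the choice of $\Psi$ and (16) give a constant $c$ such that

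$$|\Delta\Psi'(a_k)|\le|\Delta a_k|^2\le c\,|\Delta a|,$$

$$0\le\Delta\Psi(a_k)-\Psi'(a_k(\omega))\Delta a_k\le|\Delta a_k|^3\le c\,|\Delta a|^2.$$

Here we used $8^2\ge9$ and $8^3\ge9^2$. Put $\lambda=3c+1$. At the distinct points $\mathbf a(\omega)=(a_k(\omega))_{k\in I}$ of $\mathbb R^I$, prescribe

$$\theta=\lambda a^2-\sum_{k\in I}\Psi(a_k),\qquad G=\big(2\lambda a-\Psi'(a_k)\big)_{k\in I}.$$

Then

$$\Delta\theta-\langle G,\Delta\mathbf a\rangle=\lambda|\Delta a|^2-\sum_{k\in I}\big(\Delta\Psi(a_k)-\Psi'(a_k)\Delta a_k\big)\ge|\Delta a|^2,$$

while $|\Delta G|\le3(2\lambda+c)|\Delta a|$. So (7) holds. Theorem 2.3 gives a convex function $\Theta$ on $\mathbb R^I$, with Lipschitz gradient, that extends these data.

**Step 3: the control problem.** Take

$$\Omega_k=\Omega^{(k)}\times[0,1]^{n_k-m_k-3}\quad(k\in I),\qquad\Omega_k=[0,1]^{n_k}\quad(k\notin I).$$

For $k\in I$, let $\alpha_k,\beta_k$ be the first two coordinates of $u_k$, and put $\alpha=(\alpha_k)_{k\in I}$. Let $W_k=\mathbb R$, $X_0=\mathbb R\times\mathbb R^{s-1}$, and $X_k=X_0\times\mathbb R^I$ for $k\ge1$.

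Let $A_0$ be the natural embedding, and let the other $A_k$ be identities. For $k\in I$, let $B_k$ write $\alpha_k$ into the $k$-th coordinate of $\mathbb R^I$, and let $B_k=0$ otherwise. Put $T_0w_0=(-w_0,0,0)$ and $T_k=0$ for $k\ge1$. Then $x_0=(\sigma,b)$ leads to $x_N=(\sigma-w_0,b,\alpha)$.

Let $C_0$ and $C_N$ be the half-spaces that express

$$\sigma\le0,\qquad(\sigma-w_0)+\sum_{k\in I}\alpha_k\ge0.$$

The objectives are

$$f=\Big(\phi-\sum_ib_i,\ b_1,\dots,b_{s-1}\Big),\qquad\phi=\sum_{k\in I}\beta_k+\Theta(\alpha).$$

They have the form (1). Interior controls, $\sigma<0$ and a sufficiently negative $w_0$ give a point of $V\cap(W\times\operatorname{int}K)$.

For $w_0\le\max\mathcal A$, which is the condition of feasibility, we have

$$\mathcal F(w)=\Big\{y:\sum y_i=\mu(w_0)\Big\},\qquad\mu(w_0)=\min\Big\{\phi:u_k\in\Omega_k,\ \sum_{k\in I}\alpha_k\ge w_0\Big\}.$$

The function $\mu$ is convex. The minimum is attained by compactness, so the domination property holds everywhere.

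**Step 4: failure of the formula.** Let $t=a(\omega)>0$. The function $\sum_k\Psi(\alpha_k)+\Theta(\alpha)$ is strictly convex. At $\mathbf a(\omega)$ it has value $\lambda t^2$ and gradient $2\lambda t(1,\dots,1)$. By Lemma 3.6(ii), all controls with $u_k\in\Omega_k$ satisfy

$$\phi\ge\lambda t^2+2\lambda t\Big(\sum_{k\in I}\alpha_k-t\Big).$$

Equality holds exactly when the $\Omega^{(k)}$-component of $u_k$ is $\gamma_k(\omega^k)$ for every $k\in I$. Hence $\mu(t)=\lambda t^2$. Every efficient solution at $\bar w_0=t$ has these components, and both endpoint constraints are active at it.

All but countably many $t\in\mathcal A$ are positive and are limits from the right of points of $\mathcal A$. For such $t$, the right derivative of $\mu$ is $2\lambda t$. So, for $\bar w_0=t$ and a direction $w$ with $w_0=1$, the left side of (14) is the hyperplane $\{y:\sum y_i=2\lambda t\}$.

The linearized endpoint constraints give $\dot\sigma\le0$ and $\dot\sigma-1+\sum\dot\alpha_k\ge0$. Thus $\sum\dot\alpha_k\ge1$, and some $\dot\alpha_k$ is nonzero. By Lemma 3.6(iii), every value $y$ of the linearized problem satisfies

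$$\sum_iy_i=\sum_{k\in I}\big(\dot\beta_k-\Psi'(a_k(\omega))\dot\alpha_k\big)+2\lambda t\sum_{k\in I}\dot\alpha_k>2\lambda t.$$

The two sides of (14) are therefore disjoint, and the left side is nonempty. These values of $t$ form a set of measure $1$, which completes the proof. $\square$

We end with two illustrations.

**Example 4.3.** Let all controls have dimension $n$. In the class of Theorem 4.2, condition (15) gives the following horizons.

| Control dimension $n$ | Horizons for which (14) always holds almost everywhere |
|---|---|
| $n\le3$ | every $N$ |
| $n=4$ | $N\le2$ |
| $n=5$ | $N=1$ |
| $n\ge6$ | none |

**Example 4.4.** The second bound in Theorem 4.1 is also sharp. Take $N=1$, $C_0=\{0\}$, $\Omega_0=\mathbb R^{s+4}$ and $x_1=(w_0,u_0)$. Let $C_1$ and the terminal costs be the set $K$ and the objectives of Example 3.7. Then $\dim C_0+\dim\Omega_0=s+4$, and (Q) and the domination property hold. By Example 3.7, formula (14) fails at every efficient solution for every irrational $\bar w_0\in(0,1)$.
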